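# A dichotomy for verifying hereditary memory models over register machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Register machines describe shared-memory implementations that store and copy values from an infinite domain without inspecting them. Abdulla, Anastasiadi, Atig, Exibard and Grahn showed that it is PSPACE-complete to decide whether all runs of such a machine satisfy Release-Acquire (RA) or Strong Release-Acquire (SRA). They asked what happens for other declarative models, in particular PSI, SC and TSO.

We answer this question for every *hereditary* model, that is, every coherent model defined by a set of forbidden cycle shapes that is closed under deleting edges from a shape. Verification is either PSPACE-complete or undecidable, according to an explicit criterion. Exactly three hereditary models at least as strong as RA are decidable: RA, SRA, and one model between them. If machines may perform atomic exchanges, only RA remains.

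The lower bounds also apply outside the hereditary class. Forbidding any set of cycle shapes on top of SRA, or any finite set on top of RA, either changes nothing or makes verification undecidable. Verification is undecidable for PSI, SC, TSO and PSO.

## 1. Introduction

A declarative memory model lists the cycles that an execution may not contain. These cycles are built from program order (po), reads-from (rf), coherence order (co) and from-read (fr). The *testing* problem asks whether one run of an implementation is allowed by the model. The *verification* problem asks whether all its runs are.

Abdulla et al. [1] study verification for register machines. A run of such a machine determines po and rf, but it does not determine co. The machine is correct if every run has *some* coherence order that avoids the forbidden cycles. For RA and SRA, it suffices to examine the coherence edges that po and rf force, and [1] obtains PSPACE-completeness in this way. That paper leaves open parallel snapshot isolation (PSI), sequential consistency (SC) and total store order (TSO). It suggests that its algorithm might extend to PSI, and that SC might be undecidable.

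We determine how far decidability extends. It stops at SRA, and it also fails for many models between RA and SRA. For example, SRA forbids the litmus test 2+2W and RA allows it. Adding only this prohibition to RA gives an undecidable problem.

**Related Work.** Alur, McMillan and Peled [4] proved that SC verification is undecidable for finite-state implementations that may inspect data. Decidable cases are known when the coherence order is the temporal order of writes [18], or when a bounded amount of history suffices to justify every run [6]. For causal consistency, Bouajjani et al. [7] showed that data independence turns an undecidable problem into a decidable one. All our lower bounds hold under data independence.

Testing with a given rf is NP-complete for SC [12]. It is polynomial for RA and SRA, but becomes NP-complete for SRA with read-modify-writes [20]. Conrado and Pavlogiannis [9] showed that RA, and SRA without read-modify-writes, are definable in monadic second-order logic (MSO) from po and rf. They showed that SC, TSO, partial store order (PSO) and full SRA are not, unless Orthogonal Vectors is solvable in linear time. Theorems covering whole classes of models exist for other problems, including testing [11], robustness of programs [10] and availability [5].

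**Contribution.** We prove the following for register machines.

- Every hereditary model has a PSPACE-complete or undecidable verification problem, and we give the criterion (Theorem 3.1). Exactly three hereditary models at least as strong as RA are decidable (Corollary 5.1).
- Every proper strengthening of SRA by cycle shapes is undecidable. So is every proper strengthening of RA by finitely many shapes (Corollary 5.2). Neither statement assumes heredity.
- PSI, SC, TSO and PSO are undecidable (Corollary 5.3).
- With atomic exchanges there is a second dichotomy for hereditary models, in which RA is the strongest decidable one (Theorem 5.4).

We borrow several ideas. The upper bounds generalize the forced coherence edges of [1, 20]. Reductions that cover an interval of models appear in [11]. Overlapping critical sections are used to synchronize threads in [14]. Our reductions test two opposite subword embeddings, because a single embedding leads to the decidable problem of [8]. The main additional device is the loop of Section 4.3. It simulates a critical section in models that forbid short cycles but allow long ones.

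## 2. Preliminaries

### 2.1. Register Machines

A *register machine* [1] has finitely many states, threads, variables and registers, and an initial state. Each transition carries one of three operations:

- $(\mathsf W,\theta,x,a)$: thread $\theta$ writes a value to $x$, and the machine stores it in register $a$.
- $(\mathsf R,\theta,x,a)$: thread $\theta$ reads $x$ and receives the content of $a$.
- $a:=b$: the machine silently copies register $b$ to $a$.

Values come from an infinite domain and do not affect control. As in [1], it therefore suffices to consider runs in which all written values differ. We identify a *run* with a finite path from the initial state.

The *source* of a read is the write whose value it receives. A run is *ill-formed* if some read has no source, or has a source on another variable. Following [1], we count such a run as a violation.

### 2.2. Execution Graphs

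The *graph* $G=(E,\mathsf{po},\mathsf{rf})$ of a well-formed run has the reads and writes as events. The relation po strictly and totally orders each thread, and rf leads from each source to its reads. The relation $\mathsf{hb}=(\mathsf{po}\cup\mathsf{rf})^+$ is acyclic. We consider only graphs with this property.

An *execution* is a pair $(G,\mathsf{co})$, where co strictly and totally orders the writes of each variable. We write $w<w'$ for $(w,w')\in\mathsf{co}$, and put $\mathsf{fr}=\mathsf{rf}^{-1};\mathsf{co}$.

A *shape* is a nonempty word over $\{\mathsf{po},\mathsf{rf},\mathsf{co},\mathsf{fr}\}$, taken up to rotation. A *subshape* is a shape obtained by deleting letters. An execution *contains* a shape if it has a closed walk with that label. The walk may repeat events.

A shape is *well-typed* if the positions between its letters can be marked as reads or writes so that rf goes from a write to a read, co from a write to a write, and fr from a read to a write. Labels of closed walks are well-typed.

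Splitting a shape at its po letters leaves a number of pieces. A piece that contains co or fr is a *conflict*. It is a *read conflict* if it begins with fr. A walk along a conflict stays on one variable.

**Lemma 2.1.** In every execution:

1. Every closed walk uses po.
2. If a closed walk has exactly one conflict, then the execution contains a subshape of its label with exactly one letter from $\{\mathsf{co},\mathsf{fr}\}$.
3. The endpoints of a walk along a conflict that is not a read conflict are related by $\mathsf{co}$ or by $\mathsf{co};\mathsf{rf}$.

*Proof.* Rank each write by its position in co. Give each read the rank of its source plus $1/2$. Every rf, co and fr edge increases the rank, which gives (1) and (3).

For (2), let $e\to w$ be the first co or fr edge of the conflict, and let $w'$ be the target of the last one. Then $w\le w'$. So $e\to w'$ is an edge with the same label as $e\to w$, and it can replace that part of the walk. ∎

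### 2.3. Consistency Models

An execution is *coherent* if it contains none of
$$\mathsf{co\,po},\qquad \mathsf{co\,rf\,po},\qquad \mathsf{fr\,po},\qquad \mathsf{fr\,rf\,po}.$$
This is the usual requirement of SC per variable [3]. We often use two consequences:

- **(C1)** The writes of one thread to one variable are ordered by co as they are by po.
- **(C2)** If a thread reads $w$ and later reads a different write $w'$ to the same variable, then $w<w'$.

A *model* $M$ is any set of coherent executions. A graph $G$ is *$M$-consistent* if $(G,\mathsf{co})\in M$ for some co. The problem *$M$-Cons* asks whether every run of a given machine is well-formed and has an $M$-consistent graph.

For a set $F$ of shapes, $\mathrm{CM}(F)$ is the set of coherent executions that contain no shape of $F$.

**Definition 2.2.** A set $F$ of shapes is *hereditary* if it is closed under subshapes and includes the four shapes above. The model $\mathrm{CM}(F)$ is then also called hereditary.

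The following models are hereditary.

| Model | Forbidden shapes |
|---|---|
| RA | those with at most one letter from $\{\mathsf{co},\mathsf{fr}\}$ |
| ORA | those of RA, and all shapes over $\{\mathsf{po},\mathsf{co}\}$ |
| SRA | those of RA, and all shapes without fr |
| PSI | those with at most one fr |
| SC | all shapes |

PSI is the model of [19] with one access per transaction. We introduce the name ORA, for *ordered* RA. It is RA with the extra axiom that $\mathsf{po}\cup\mathsf{co}$ is acyclic.

Four shapes with two conflicts play a special role. They are named after the corresponding litmus tests:
$$\mathrm{SB}=\mathsf{fr\,po\,fr\,po},\qquad \mathrm{R}=\mathsf{fr\,po\,co\,po},$$
$$\text{2+2W}=\mathsf{co\,po\,co\,po},\qquad \text{WRW+2W}=\mathsf{co\,rf\,po\,co\,po}.$$

## 3. The dichotomy and its algorithmic side

**Theorem 3.1.** Fix a hereditary set $F$. The problem $\mathrm{CM}(F)$-Cons is PSPACE-complete if the following three conditions hold, and undecidable otherwise.

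1. Neither SB nor R belongs to $F$.
2. If 2+2W belongs to $F$, then so does every shape over $\{\mathsf{po},\mathsf{co}\}$.
3. If WRW+2W belongs to $F$, then so does every shape over $\{\mathsf{po},\mathsf{rf},\mathsf{co}\}$.

The necessity of conditions 1 and 2 follows from a theorem that makes no assumption on how the model is defined.

**Theorem 3.2.** Let $c$ be a well-typed shape with at least two conflicts. Let $M$ be a model in which no execution contains $c$. Then $M$-Cons is undecidable in each of the following cases.

- **(a)** The shape $c$ has a read conflict, and $\mathrm{SC}\subseteq M$.
- **(b)** For some $N\ge2$, the model $M$ includes every execution all of whose closed walks have at least $N$ conflicts.

In all our undecidability results, the numbers of threads, variables and registers depend only on the model.

This section proves the PSPACE-completeness part of Theorem 3.1. Section 4 proves the rest of both theorems.

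### 3.1. Eliminating the coherence order

Let $F$ be hereditary and satisfy conditions 1–3. Given a graph, put
$$P=\begin{cases}\mathsf{po}\cup\mathsf{rf}&\text{if WRW+2W}\in F,\\ \mathsf{po}&\text{if 2+2W}\in F\text{ and WRW+2W}\notin F,\\ \emptyset&\text{otherwise.}\end{cases}$$
Let $D$ consist of the pairs $(w',w)$ of distinct writes to one variable such that, for some $\pi\in\{\mathsf{po},\mathsf{rf}\}^+$, one of the following holds:

- $\mathsf{co}\,\pi\in F$, and a walk labelled $\pi$ leads from $w'$ to $w$;
- $\mathsf{fr}\,\pi\in F$, and a walk labelled $\pi$ leads from $w'$ to a read of $w$.

**Lemma 3.3.** An execution belongs to $\mathrm{CM}(F)$ if and only if $D\subseteq\mathsf{co}$ and $P\cup\mathsf{co}$ is acyclic. A graph is $\mathrm{CM}(F)$-consistent if and only if $D\cup P$ is acyclic.

*Proof.* Take an execution in $\mathrm{CM}(F)$. If $(w',w)\in D$ and $w<w'$, the execution contains $\mathsf{co}\,\pi$ or $\mathsf{fr}\,\pi$. Hence $D\subseteq\mathsf{co}$. Conditions 2 and 3 make $P\cup\mathsf{co}$ acyclic.

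Conversely, assume both properties, and suppose a closed walk has a label $c\in F$. Since hb is acyclic, $c$ has a conflict. If it has exactly one, Lemma 2.1 and heredity give a closed walk labelled $\mathsf{co}\,\pi\in F$ or $\mathsf{fr}\,\pi\in F$. This yields $(w',w)\in D$ with $w<w'$, a contradiction.

So $c$ has at least two conflicts. It has no fr, since otherwise SB or R would be a subshape. Thus 2+2W is a subshape, and $\mathsf{po}\subseteq P$.

Suppose $c$ has an rf. The next letter is po. The last co before this rf and the first co after it lie in different conflicts, so another po separates them on the other side. Hence WRW+2W is a subshape, and $\mathsf{rf}\subseteq P$. Whether or not $c$ has an rf, the walk is therefore a cycle of $P\cup\mathsf{co}$, a contradiction.

For the second claim, necessity follows from the first. For sufficiency, take co from any linear extension of $D\cup P$. ∎

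### 3.2. Membership in PSPACE

We use two standard facts. Every language closed under deleting letters is regular [13]. Emptiness of two-way nondeterministic finite automata is in PSPACE, by exploring the equivalent one-way automaton on the fly [21].

Let $D^\circ$ be defined like $D$, but without requiring $w'\ne w$. Then $D\cup P$ has a cycle exactly when two distinct events reach each other in $D^\circ\cup P$.

We build a two-way automaton whose input is a sequence of transitions with two marked positions. It first checks that the sequence is a run. It then walks from one mark to the other and back, using these moves.

- To follow po, it moves right to any access of the same thread.
- To follow rf, it moves right from the write and remembers one register holding the value. At a copy $a:=b$ it may switch from $b$ to $a$. It fails if the remembered register is overwritten, and it may stop at a read from that register.
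- To find the source of a read, it traces the register leftwards through the copies.
- To follow $D^\circ$, it follows po and rf while simulating a fixed finite automaton for $\{\pi:\mathsf{co}\,\pi\in F\}$ or for $\{\pi:\mathsf{fr}\,\pi\in F\}$. In the second case it then moves to the source. It checks that both endpoints are writes to the same variable.

The leftward trace also detects ill-formed runs, for which we test first. The automata have polynomial size, so Lemma 3.3 gives membership in PSPACE.

### 3.3. The PSPACE lower bound

The reduction of [1] applies to every model that includes SC. We give a version of it for completeness. Nonemptiness of the intersection of DFAs $\mathcal D_1,\dots,\mathcal D_k$ is PSPACE-hard [15]. Assume $k\ge2$ and take indices modulo $k$.

Each thread $i$ performs one write $w_i$ to a common variable. For each state $q$ of $\mathcal D_i$, the machine copies into a register $r_{i,q}$ the value of $w_{i+1}$ if $q$ is accepting, and the value of $w_i$ otherwise. It then repeatedly chooses a letter $\sigma$ and performs $r_{i,q}:=r_{i,\delta_i(q,\sigma)}$ simultaneously for all $i,q$, using temporary registers. Finally, thread $i$ reads the register of the initial state of $\mathcal D_i$. It obtains $w_{i+1}$ if $\mathcal D_i$ accepts the reverse of the chosen word, and $w_i$ otherwise.

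If all the DFAs accept, coherence requires $w_i<w_{i+1}$ for all $i$, which is impossible. If $\mathcal D_j$ rejects, list the writes as $w_{j+1},w_{j+2},\dots,w_j$ and put each read directly after its source. This shows that the run and its prefixes are SC-consistent.

## 4. Undecidability

### 4.1. A common reduction

Fix a well-typed shape $c$ with at least two conflicts, and let $m$ be its length. For any two distinct conflicts $s,s'$ of $c$ we can write
$$c=s\,\alpha\,s'\,\beta,$$
where each of $\alpha,\beta$ begins and ends with po.

A *pulse* is a write together with a read of it by the same thread. A *train* is a sequence of $m$ consecutive pulses of one thread on one variable. Its *head* is its first write. For trains on the same variable, $I<J$ means that their heads are ordered in this way.

Our code consists mostly of *items*. An item is a sequence of accesses by one thread to one variable. Every item is followed by *padding*, which is a train on a variable private to that thread. We leave the padding implicit.

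**Lemma 4.1.** Let $s$ be a conflict of $c$ with $\ell$ letters from $\{\mathsf{co},\mathsf{fr}\}$. In a coherent execution:

1. If the writes of pulses $Q_0,\dots,Q_\ell$ increase in co, then a walk labelled $s$ leads from $Q_0$ to $Q_\ell$.
2. If $I<J$ are trains, then a walk labelled $s$ leads from $I$ to $J$.
3. Walks labelled $\alpha$ and $\beta$ lead from every event of an item to every event of every later item of the same thread.

*Proof.* For (1), start at the event of $Q_0$ whose type fits the first letter. On rf, stay in the current pulse. On co or fr, move to the write of the next pulse. Well-typedness makes each step possible.

For (2), apply (1) to the first pulse of $I$ and the first $\ell$ pulses of $J$. These increase by (C1).

For (3), a single po is immediate. Otherwise use the first po to enter the first pulse of the padding between the two items, and use the last po to leave the padding. In between, stay in the current pulse on rf, and move to the next pulse on any other letter. Always choose the event of the required type. These edges exist by (C1), and $m$ pulses suffice. ∎

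We reduce from Post's correspondence problem [17]. Given nonerasing morphisms $g,h:\Delta^*\to\{0,1\}^*$, it is undecidable whether $g(z)=h(z)$ for some $z\in\Delta^+$. Insert $\#$ after every letter of every image. This preserves the solutions. The images are now words over $\Gamma=\{0,1,\#\}$ in which adjacent letters differ.

**The graph $G_z$.** There are two *teams*. Team 1 uses $(u,v)=(g(z),h(z))$, and team 2 uses $(u,v)=(h(z),g(z))$. Each team has two threads $A$ and $B$. A superscript indicates the team when necessary.

A *lock* is a pair consisting of a team and a letter $\gamma\in\Gamma$. A *gadget* supplies three fixed pieces of code for each lock: $\mathit{open}(\gamma)$, $\mathit{close}(\gamma)$ and $\mathit{visit}(\gamma)$. Each lock has its own variables and auxiliary threads. A read in one of these pieces takes its value from the same piece or, in the case of *close*, possibly from the matching *open*.

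A *tick* is an item consisting of one train on a variable $t$ shared by both teams. Let $n=|u|$ and $n'=|v|$. Threads $A$ and $B$ execute the blocks
$$A_i=\mathit{open}(u_{i+1});\ a_i;\ \mathit{close}(u_i)\qquad(0\le i\le n),$$
$$B_j=\mathit{visit}(v_j);\ b_j\qquad(0\le j\le n').$$
Here $a_i$ and $b_j$ are ticks, and pieces with an undefined letter are omitted.

Four ordered pairs of ticks are *pinned*:
$$(a^1_0,b^1_0),\qquad(a^2_0,b^2_0),\qquad(b^1_{\rm last},a^2_{\rm last}),\qquad(b^2_{\rm last},a^1_{\rm last}).$$
For each pinned pair, a separate *witness* thread reads the head of the first tick and then the head of the second.

**The machine.** The machine emits both blocks $B_0$ and then guesses $z$ letter by letter. Each new letter of a word $u$ or $v$ causes one block to be emitted. The control remembers the previous letter of each $u$. When it stops guessing, the machine emits both blocks $A_n$ and the witness reads.

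The source of each read lies in the same block, in the preceding $A$-block of the team, or in a first or last tick. A fixed number of registers therefore suffices. The complete runs have the graphs $G_z$ for $z\in\Delta^+$, and every run is a prefix of a complete run.

**Schedules.** Consider an interleaving of the blocks of the four threads $A^1,B^1,A^2,B^2$. It need not follow the order in which the machine emits them. The interval from the start of $A_{i-1}$ to the end of $A_i$ is a *hold* of that team's lock $u_i$. Two holds of one lock are disjoint, because adjacent letters differ.

The interleaving is a *schedule* if every pinned pair occurs in order and no visit to a lock occurs during a hold of that lock.

**Lemma 4.2.** If $g(z)\ne h(z)$, then $G_z$ has a schedule.

*Proof.* Two different words cannot each be a subsequence of the other. By symmetry, assume that in team 1 the word $u$ is not a subsequence of $v$.

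Start team 1 with $A_0B_0$. While $B$ has blocks left, let $A_{i-1}$ be the last $A$-block executed and $B_j$ the next $B$-block. If $v_j\ne u_i$, execute $B_j$. If $v_j=u_i$, execute $A_i$ and then $B_j$.

The matches found in this way embed a prefix of $u$ into $v$. Hence $A_n$ is never executed. Each visit occurs while only a different letter is held, since $u_{i+1}\ne u_i$.

Now execute the remaining blocks of $A^1$ except the last. Then execute all of $A^2$, all of $B^2$, and finally the last block of $A^1$. All pinned pairs occur in order, and the visits of team 2 follow its holds. ∎

**Lemma 4.3.** The problem $M$-Cons is undecidable if some gadget has the following two properties for all instances and all $z$.

- **Step.** In every execution $(G_z,\mathsf{co})\in M$ and in each team, if $u_i=v_i$ and $a_{i-1}<b_{i-1}$, then $a_i<b_i$.
- **Safety.** If $G_z$ has a schedule, then every prefix of its run has an $M$-consistent graph.

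*Proof.* If the instance has no solution, the machine is correct by Lemma 4.2 and Safety.

Suppose $g(z)=h(z)$ and $(G_z,\mathsf{co})\in M$. By (C2), the pinned pairs are ordered by co. Step then gives $a_n<b_n$ in both teams. Hence
$$a_n^1<b_n^1<a_n^2<b_n^2<a_n^1,$$
which is impossible. So the machine is incorrect. ∎

Restricting an execution to a prefix of the run creates no closed walks. To prove Safety, it will therefore suffice to control the closed walks of one execution of $G_z$.

### 4.2. Shapes with a read conflict

*Proof of Theorem 3.2(a).* Write $c=s\alpha s'\beta$ with $s$ a read conflict. Each lock has one variable, and each piece of code is one item on that variable:

- *open* is one pulse, with write $w$;
- *close* is a further read $r$ of $w$;
- *visit* consists of $2m$ pulses, with writes $y_1,\dots,y_{2m}$.

*Step.* Suppose $u_i=v_i$ and $a_{i-1}<b_{i-1}$, but $b_i<a_i$. Consider $\mathit{open}(u_i)$, $\mathit{close}(u_i)$ and $\mathit{visit}(v_i)$. Let $\ell\le m$ count the co and fr letters of $s$. We use Lemma 4.1 in two cases.

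If $w<y_{m+1}$, take the pulse $(w,r)$ followed by the pulses of $y_{m+1},\dots,y_{m+\ell}$. Since $s$ begins with fr, its walk starts at $r$. We obtain the closed walk
$$r\xrightarrow{s}\mathit{visit}(v_i)\xrightarrow{\alpha}b_i\xrightarrow{s'}a_i\xrightarrow{\beta}r.$$

If $y_{m+1}<w$, take the pulses of $y_1,\dots,y_\ell$ followed by the pulse of *open*. We obtain
$$\mathit{visit}(v_i)\xrightarrow{s}\mathit{open}(u_i)\xrightarrow{\alpha}a_{i-1}\xrightarrow{s'}b_{i-1}\xrightarrow{\beta}\mathit{visit}(v_i).$$

Lemma 4.1(3) lets us match the endpoints inside each item. In both cases the execution contains $c$, a contradiction.

*Safety.* List the events block by block according to the schedule. Insert each witness read directly after its source. This respects po, since the pinned pairs occur in order.

Every read now receives the latest write to its variable. For *close*, this is because no other hold or visit of the lock meets its hold. Take co from this list. Then all edges point forward, so the execution belongs to SC. ∎

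### 4.3. Models that allow long cycles

Suppose $M$ lies between RA and SRA. No reduction can make its correct instances SC-consistent and its incorrect instances $M$-inconsistent, since the algorithm for SRA would distinguish them. The correct instances must therefore contain cycles. We make all these cycles long.

Fix $N\ge2$. Each lock has variables $x_1,\dots,x_N$, helper threads $H_1,\dots,H_{N-1}$, and observer threads $O_1,\dots,O_N$. Below, each of $p_k,q_k,y_k$ is an item consisting of a train on $x_k$.

The *plain loop gadget* is defined as follows.

- In *open*, thread $A$ executes $q_1$.
- In *close*, thread $A$ executes $p_N$. Each helper $H_k$ executes $q_{k+1}$ and then $p_k$. Finally, each observer $O_k$ reads the head of $p_k$ and then the head of $q_k$.
- In *visit*, thread $B$ executes $y_1,\dots,y_N$.

Observers perform only these reads. By (C2), they force $p_k<q_k$. The hold of $u_i$ thus provides a path from a tick back to the previous tick:
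$$a_i\xrightarrow{\mathsf{po}}p_N\xrightarrow{\mathsf{co}}q_N\xrightarrow{\mathsf{po}}p_{N-1}\xrightarrow{\mathsf{co}}\cdots\xrightarrow{\mathsf{po}}p_1\xrightarrow{\mathsf{co}}q_1\xrightarrow{\mathsf{po}}a_{i-1}.$$

The *relayed loop gadget* differs in one respect. The helper $H_k$ executes only $q_{k+1}$. A separate thread $H'_k$ performs a read $\rho_k$ of the head of $q_{k+1}$ and then executes $p_k$. For this gadget we take $c=\text{2+2W}$.

**Lemma 4.4.** The plain gadget has Step if $M$ forbids $c$. The relayed gadget has Step if $M$ forbids 2+2W and WRW+2W.

*Proof.* We first prove a transfer rule for items that are trains. Suppose $I<J$. Let $I'$ precede $I$ in its thread, and let $J'$ follow $J$ in its thread, where $I'$ and $J'$ are distinct trains on one variable. Then $I'<J'$. Otherwise Lemma 4.1 gives the forbidden walk
$$I\xrightarrow{s}J\xrightarrow{\alpha}J'\xrightarrow{s'}I'\xrightarrow{\beta}I.$$

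In the plain gadget, alternate this rule with $p_k<q_k$:
$$a_{i-1}<b_{i-1}\ \Rightarrow\ q_1<y_1\ \Rightarrow\ p_1<y_1\ \Rightarrow\ q_2<y_2\ \Rightarrow\cdots\Rightarrow\ p_N<y_N\ \Rightarrow\ a_i<b_i.$$

In the relayed gadget, only the implication from $p_k<y_k$ to $q_{k+1}<y_{k+1}$ needs a different argument. If it failed, the heads would form the cycle
$$y_{k+1}\xrightarrow{\mathsf{co}}q_{k+1}\xrightarrow{\mathsf{rf}}\rho_k\xrightarrow{\mathsf{po}}p_k\xrightarrow{\mathsf{co}}y_k\xrightarrow{\mathsf{po}}y_{k+1},$$
whose shape is WRW+2W. ∎

**Lemma 4.5.** For either loop gadget, if $G_z$ has a schedule, then it has a coherence order under which every closed walk has at least $N$ conflicts. For the relayed gadget, under the same order, every closed walk without fr also has $(\mathsf{rf\,po\,co})^{N-1}$ as a subshape.

*Proof.* We define one coherence order and then compare it with several linear orders of the events.

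*The coherence order.* Keep the writes of each train consecutive and in program order. Order padding by po, and order ticks by the schedule. The holds and visits of a lock are pairwise disjoint in the schedule. Order the trains on each $x_k$ accordingly, with $p_k$ before $q_k$ within a hold.

*Cuts.* With each hold associate the list
$$p_N,\ q_N,\ p_{N-1},\ q_{N-1},\ \dots,\ p_1,\ q_1.$$
A *co-cut at $k$* splits it between $p_k$ and $q_k$. For the relayed gadget we also allow an *rf-cut at $k<N$*, which splits it between $q_{k+1}$ and $p_k$.

Choose one cut for each lock, and arrange all events in a sequence as follows.

1. List the items of the $A$- and $B$-threads according to the schedule. Every item carries its padding with it.
2. In each hold, replace $p_N$ by the part of the list before the cut. Replace $q_1$ by the part after the cut.
3. Insert each witness read, observer read and read $\rho_j$ directly after its source, with one exception per hold. For a co-cut at $k$, put the second read of $O_k$ directly after its first. For an rf-cut at $k$, put $\rho_k$ directly before $p_k$.

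*Backward edges.* Every event belonging to a hold remains within that hold. Thus the events of an auxiliary thread that belong to different holds remain in program order. Within a hold, a co-cut never separates $q_{j+1}$ from $p_j$. Under either cut, each $\rho_j$ precedes $p_j$, and the two reads of each observer are in order. The witness reads are in order because we started from a schedule. So every po edge points forward.

The sequence agrees with co on every variable, except on $x_k$ under a co-cut at $k$. No write separates a read from its source, apart from the exceptional reads in step 3. There are now two cases for a lock.

- Under a co-cut at $k$, the exceptional read is on $x_k$ and still follows its source. The only possible backward edges are co and fr edges on $x_k$.
- Under an rf-cut at $k$, the exceptional read precedes its source, and hence precedes all its fr-successors. The only backward edges are the rf edges into the reads $\rho_k$.

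Every closed walk must use a backward edge, whatever cuts we choose.

*Counting conflicts.* Suppose that for every lock, a closed walk avoids the co and fr edges on some $x_k$. Choosing the corresponding co-cuts makes all its edges point forward, which is impossible. So for some lock it uses a co or fr edge on each of $x_1,\dots,x_N$. These edges lie in $N$ different conflicts.

*Counting relays.* The same argument with rf-cuts shows that, for some lock, the walk enters every thread $H'_k$ by an rf edge into a read $\rho_k$. Suppose the walk has no fr. Its next edge is then po.

The walk must later leave $H'_k$, either by co or by an rf edge into $O_k$. The latter is impossible, because $O_k$ contains only reads and can be left only by fr. Each $H'_k$ therefore contributes a factor that contains rf, po and co in this order. These $N-1$ factors are disjoint. ∎

*Proof of Theorem 3.2(b).* Use the plain loop gadget. Lemma 4.4 gives Step, and Lemma 4.5 gives Safety. Apply Lemma 4.3. ∎

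### 4.4. Completing the dichotomy

*Proof of Theorem 3.1.* Section 3 treats the case where all three conditions hold. If condition 1 fails, Theorem 3.2(a) applies. Assume from now on that condition 1 holds. By heredity, no shape in $F$ has both an fr and at least two conflicts.

Suppose condition 2 fails. Then $\text{2+2W}\in F$, and some shape over $\{\mathsf{po},\mathsf{co}\}$ is missing from $F$. It is a subshape of $(\mathsf{co\,po})^N$ for some $N\ge2$, so $(\mathsf{co\,po})^N\notin F$. A shape with at least $N$ conflicts either has an fr or has $(\mathsf{co\,po})^N$ as a subshape. In neither case does it belong to $F$. Theorem 3.2(b) applies with $c=\text{2+2W}$.

Suppose condition 3 fails. Then $F$ contains WRW+2W and its subshape 2+2W. Some shape without fr is missing from $F$, so $(\mathsf{rf\,po\,co})^{N-1}\notin F$ for some $N\ge2$. Use the relayed loop gadget. Lemma 4.4 gives Step. Under the order of Lemma 4.5, every closed walk has at least two conflicts, and it has either an fr or this missing subshape. Its label is therefore outside $F$. This gives Safety, and Lemma 4.3 applies. ∎

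## 5. Interpreting the dichotomy, and extensions

### 5.1. Strengthenings of RA and SRA

**Corollary 5.1.** The hereditary models $M\subseteq\mathrm{RA}$ with a decidable verification problem are exactly RA, ORA and SRA.

*Proof.* We may add the shapes of RA to $F$ without changing the model. The relation $D$ is then the same as for RA. By Theorem 3.1 and Lemma 3.3, a decidable model is determined by $P$. Its three possible values give RA, ORA and SRA, and all three satisfy the criterion. ∎

These models are distinct. The litmus execution 2+2W lies in $\mathrm{RA}\setminus\mathrm{ORA}$, and WRW+2W lies in $\mathrm{ORA}\setminus\mathrm{SRA}$. Adding witness threads that force their co edges separates the corresponding sets of consistent graphs.

**Corollary 5.2.** Let $F$ be any set of shapes, hereditary or not.

1. The model $\mathrm{SRA}\cap\mathrm{CM}(F)$ equals SRA or has an undecidable verification problem.
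2. If $F$ is finite, the model $\mathrm{RA}\cap\mathrm{CM}(F)$ equals RA or has an undecidable verification problem.

*Proof.* Discard the shapes that are not well-typed. By Lemma 2.1, no RA execution contains a shape with at most one conflict, so discard those too.

For (1), if a remaining shape has a read conflict, apply Theorem 3.2(a). Otherwise Lemma 2.1(3) turns every occurrence of a remaining shape into a cycle of $\mathsf{hb}\cup\mathsf{co}$. SRA already forbids such cycles.

For (2), if any shape remains, apply Theorem 3.2(b) with $N$ greater than the length of every shape in $F$. ∎

### 5.2. PSI, SC, TSO and PSO

TSO and PSO distinguish edges within a thread from edges between threads; see [9] for their axioms. We need only two facts. First, $\mathrm{SC}\subseteq\mathrm{TSO}\subseteq\mathrm{PSO}$. Second, a PSO execution is coherent and has no cycle made of the following *preserved* edges: po edges leaving a read, and rf, co and fr edges between different threads.

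**Corollary 5.3.** Verification is undecidable for PSI and for every model $M$ with $\mathrm{SC}\subseteq M\subseteq\mathrm{PSO}$. This includes SC, TSO and PSO.

*Proof.* PSI and SC forbid R, so Theorem 3.2(a) applies to them. We reduce SC-Cons to $M$-Cons.

Give each thread $\theta$ a new partner thread and a new variable. After each original write $w$ of $\theta$, let the machine perform three extra accesses. The partner reads $w$, the partner writes the new variable, and $\theta$ reads that write.

If an original run is SC-consistent, so is the extended run. Insert the three accesses directly after $w$ in an SC order.

Conversely, take an $M$-execution of the extended run and consider the edges between original events. By coherence and acyclicity of hb, an rf, co or fr edge within a thread is also a po edge. A po edge leaving a read is preserved. A po edge leaving a write can be replaced by four preserved edges through the extra accesses. Any cycle among the original events would thus give a cycle of preserved edges. Hence the original run is SC-consistent. ∎

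### 5.3. Atomic exchanges

An *exchange* returns the content of a register and stores a newly written value in a register, in one step. Its event is both a read and a write. Control still does not depend on data.

As usual, executions must now be *atomic*: each exchange is the immediate co-successor of its source. Identity pairs are removed from fr. The definition of $\mathrm{CM}(F)$ is otherwise unchanged.

**Theorem 5.4.** Fix a hereditary set $F$. For machines with exchanges, $\mathrm{CM}(F)$-Cons is PSPACE-complete if $F$ contains none of SB, R and 2+2W. Otherwise it is undecidable. In particular, RA is the only decidable hereditary model at least as strong as RA.

*Proof.* If $F$ contains SB or R, undecidability already holds without exchanges. Suppose it contains 2+2W. Use the reduction of Section 4.1 with one variable per lock. Let *open* be a write $q$, let *close* be an exchange $p$ with source $q$, and let *visit* be a write $y$.

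Since 2+2W is forbidden, $a_{i-1}<b_{i-1}$ implies $q<y$. Atomicity gives $p<y$. Forbidding 2+2W again gives $a_i<b_i$. This proves Step. A schedule yields an atomic SC execution exactly as in Section 4.2, which proves Safety.

Now suppose $F$ contains none of the three shapes. Then every shape of $F$ has at most one conflict. Parts (1) and (2) of Lemma 2.1 remain valid if exchanges are ranked as writes. The proof of Lemma 3.3 therefore shows that an atomic execution belongs to $\mathrm{CM}(F)$ exactly when $D\subseteq\mathsf{co}$. If $F$ includes the shapes of RA, this model is RA.

As in [20], a *chain* is a maximal sequence consisting of a plain write followed by exchanges, each reading its predecessor. An atomic co containing $D$ exists exactly when:

1. no two exchanges have the same source;
2. no $D$-edge points backwards within a chain;
3. the graph that $D$ induces between distinct chains is acyclic.

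These conditions are necessary because chains are intervals of co. They are sufficient because we can list the chains of each variable in topological order.

The automaton of Section 3.2 detects each failure using two marked positions. For (1), it checks that two distinct exchanges have the same source. For (2), it checks an $\mathsf{rf}^+$-path in one direction and a $D$-edge in the other. For (3), it checks that two distinct plain writes reach each other using $D^\circ$-edges and chain edges, where chain edges may be followed in either direction. This gives membership in PSPACE. Hardness follows from Section 3.3. ∎

This reverses the situation for state reachability of finite-state programs with read-modify-writes. That problem is undecidable under RA [2] and decidable under SRA [16].

### 5.4. Definability

**Corollary 5.5.** Let $M$ be any model shown undecidable above. Over sufficiently large finite sets of threads and variables, the $M$-consistent graphs are not MSO-definable from po, rf and the event labels.

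*Proof.* Take the threads and variables used by the reduction for $M$. The scans of Section 3.2 define po and rf in MSO on the sequence of transitions of a run. A sentence defining consistency would therefore translate effectively into an MSO sentence on words that defines the violating runs. Satisfiability of such sentences is decidable, a contradiction. ∎

For sufficiently many threads and variables, this removes the Orthogonal Vectors assumption from the non-definability results of [9] for SC, TSO, PSO and SRA with read-modify-writes.

## 6. Conclusion and Future Work

For hereditary models, the method of forced coherence edges covers every decidable case. Either consistency reduces to an acyclicity test on relations determined by po and rf, or no verification algorithm exists.

Several questions remain. We have not classified all non-hereditary sets of shapes. Among strengthenings of RA, the open cases are given by infinite sets and lie strictly between RA and SRA. Models without coherence, such as Weak Release-Acquire, are outside our framework. Our reductions use constant numbers of threads and variables, which we have not minimized. Finally, our machines, like those in the hardness proof of [1], do not accept every request in every state. It would be useful to know whether the same boundary holds for machines that do.

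## References

1. P. A. Abdulla, E. Anastasiadi, M. F. Atig, L. Exibard, S. Grahn. The complexity of verifying the release-acquire semantics over register machines. arXiv preprint, 2025.
2. P. A. Abdulla, J. Arora, M. F. Atig, S. Krishna. Verification of programs under the release-acquire semantics. PLDI, 2019.
3. J. Alglave, L. Maranget, M. Tautschnig. Herding cats: modelling, simulation, testing, and data mining for weak memory. ACM TOPLAS, 2014.
4. R. Alur, K. McMillan, D. Peled. Model-checking of correctness conditions for concurrent objects. Information and Computation, 2000.
5. H. Attiya, C. Enea, E. Román-Calvo. Arbitration-free consistency is available (and vice versa). arXiv:2510.21304.
6. J. Bingham, A. Condon, A. J. Hu. Toward a decidable notion of sequential consistency. SPAA, 2003.
7. A. Bouajjani, C. Enea, R. Guerraoui, J. Hamza. On verifying causal consistency. POPL, 2017.
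8. P. Chambart, Ph. Schnoebelen. Post embedding problem is not primitive recursive, with applications to channel systems. FSTTCS, 2007.
9. G. K. Conrado, A. Pavlogiannis. An MSO framework for weak-memory verification and robustness. arXiv:2606.20134.
10. G. K. Conrado, S. Spengler, M. F. Atig, A. Pavlogiannis. A unifying metatheorem on weak-memory robustness. arXiv:2611.22663.
11. F. Furbach, R. Meyer, K. Schneider, M. Senftleben. Memory-model-aware testing: a unified complexity analysis. ACM TECS, 2015.
12. P. B. Gibbons, E. Korach. Testing shared memories. SIAM Journal on Computing, 1997.
13. L. H. Haines. On free monoids partially ordered by embedding. Journal of Combinatorial Theory, 1969.
14. V. Kahlon, F. Ivančić, A. Gupta. Reasoning about threads communicating via locks. CAV, 2005.
15. D. Kozen. Lower bounds for natural proof systems. FOCS, 1977.
16. O. Lahav, U. Boker. What's decidable about causally consistent shared memory? ACM TOPLAS, 2022.
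17. E. L. Post. A variant of a recursively unsolvable problem. Bulletin of the AMS, 1946.
18. S. Qadeer. Verifying sequential consistency on shared-memory multiprocessors by model checking. IEEE TPDS, 2003.
19. A. Raad, O. Lahav, V. Vafeiadis. On parallel snapshot isolation and release/acquire consistency. ESOP, 2018.
20. H. C. Tunç, P. A. Abdulla, S. Chakraborty, S. Krishna, U. Mathur, A. Pavlogiannis. Optimal reads-from consistency checking for C11-style memory models. PLDI, 2023.
21. M. Y. Vardi. A note on the reduction of two-way automata to one-way automata. Information Processing Letters, 1989.
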